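\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ass}[theorem]{Assumption}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Lp}{\mathrm{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ang}{ang}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Reduction of fractional evolution equations]{Fattorini's reduction theorem for fractional evolution equations and a characterization of UMD spaces}
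\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{fractional resolvent family, cosine family, UMD space, fractional power, stability, approximate controllability}
\subjclass[2020]{47D06, 47D09, 34A08, 46B20, 93B05}

\begin{abstract}
Let $0<\beta<\alpha\le2$ and let $-A$ be a sectorial operator in a complex UMD space. We prove that $A$ generates an exponentially bounded $\alpha$-resolvent family if and only if both operators $e^{\pm i\pi\beta/\alpha}(-A)^{\beta/\alpha}$ generate exponentially bounded $\beta$-resolvent families. Analyticity is not assumed, and uniform boundedness is preserved in both directions. In particular, such an equation of order $1<\alpha<2$ reduces to two $C_0$-semigroups. For each pair $(\alpha,\beta)$, the equivalence holds in $\Lp^2(\R;\Y)$ precisely when $\Y$ is a UMD space. For $1<\alpha<2$, the reduction gives the optimal smoothing of the Duhamel kernel, a perturbation theorem, and an approximate controllability theorem for compact resolvents and bounded Lipschitz nonlinearities. For these orders we also prove a Datko--Pazy theorem in arbitrary Banach spaces.
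\end{abstract}
\maketitle

\section{Introduction}

Evolution equations of order $1<\alpha<2$ in time lie between diffusion and wave propagation, and they describe, for instance, viscoelastic materials with a power law of relaxation (cf. \cite{GM,Pr}). The linear Cauchy problem is well posed exactly when its operator $A$ generates an $\alpha$-resolvent family \cite{Ba,HMP,Pr}. These families are the $C_0$-semigroups for $\alpha=1$ and the cosine families for $\alpha=2$.

Much of the control theory of such equations rests on the stronger hypothesis that $A$ generates a cosine family, see \cite{AMD,ZH}. The solution operators are then averages of that family, and they are analytic in time. Arora, Mohan and Dabas \cite{AMD} use this representation to study approximate controllability in reflexive Banach spaces. They close by proposing to work with a general $\alpha$-resolvent family instead. This raises a more basic question. What replaces the cosine representation for a general well-posed equation, and is reflexivity the right condition on the space?

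For second order equations the answer is classical. Fattorini \cite{Fa} showed that, if $A$ generates a cosine family in a UMD space and $-A$ is sectorial, then $i(-A)^{1/2}$ generates a $C_0$-group (see \cite[Section 3.16]{ABHN} for this formulation). Kisy\'nski \cite{Ki} showed that the reduction can fail in other spaces. Haase \cite{Ha2} proved that a bounded cosine family in a UMD space gives a bounded group, and Kr\'ol \cite{Kr} studied these questions through resolvent conditions. In a general Banach space the reduction is tied to a smoothing property of the sine family, known as condition (F) \cite{Fa,TW}.

Less is known for fractional orders. Li, Chen and Li \cite{LCL} proved that fractional powers of a generator yield analytic resolvent families when a strict inequality holds between the relevant angles. Li, Li, Piskarev and Meerschaert \cite{LLPM} showed that $G^2$ generates an $\alpha$-resolvent family whenever $\pm G$ generate $\alpha/2$-resolvent families. They left open the converse, which is the analogue of Fattorini's theorem. The recent preprint \cite{ML} characterizes $\alpha$-resolvent families by a product formula, which is not used here. For analytic families a reduction amounts to a computation of angles. We are not aware of a reduction theorem for general families of non-integer order.

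We consider the problem
\begin{equation}\label{1.1}
{}^C\mathrm{D}^\alpha_{0,t}x(t)=Ax(t),\quad t>0,\qquad x(0)=x_0\quad(\text{and }x'(0)=0\text{ if }\alpha>1),
\end{equation}
where
\begin{itemize}
\item ${}^C\mathrm{D}^\alpha_{0,t}$ is the Caputo derivative and $0<\alpha\le2$,
\item $-A$ is a densely defined sectorial operator in a complex Banach space $\X$.
\end{itemize}
Sectoriality serves to define the fractional powers. It is automatic for bounded families, and for $\alpha>1$ it can be arranged by a shift of $A$. All resolvent families in this article are exponentially bounded by definition. For $0<\beta<\alpha$ we compare \eqref{1.1} with the two problems of order $\beta$ governed by
\begin{equation}\label{1.2}
A_\pm=e^{\pm i\pi\beta/\alpha}(-A)^{\beta/\alpha}.
\end{equation}
Our main result (Theorem \ref{main}) is that, \emph{in a UMD space, $A$ generates an $\alpha$-resolvent family if and only if $A_+$ and $A_-$ generate $\beta$-resolvent families.} The choice $\beta=\alpha/2$ gives the converse mentioned above. The choice $\beta=1$ reduces an equation of order $1<\alpha<2$ to two first order equations, up to a remainder analytic in time. The case $(\alpha,\beta)=(2,1)$ is the theorem of Fattorini and Haase. The reduction holds in $\Lp^2(\R;\Y)$ only if $\Y$ is a UMD space (Theorem \ref{nec}), so reflexivity is not enough.

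Section \ref{sec2} collects the tools, including a generation criterion. Section \ref{sec3} characterizes reducibility in any Banach space by a fractional condition (F) (Theorem \ref{thmF}) and then proves the main result. Section \ref{sec4} treats the orders $1<\alpha<2$: smoothing and perturbation (Theorem \ref{semi}), stability (Theorem \ref{stab}) and approximate controllability (Theorem \ref{contr}). In Section \ref{sec5} a concrete equation shows that the UMD property is needed.

\section{Preliminaries}\label{sec2}

We write $\Sigma_\psi=\{z\ne0:|\arg z|<\psi\}$, $R(z,A)=(z-A)^{-1}$ and $g_\nu(t)=t^{\nu-1}/\Gamma(\nu)$. Powers and logarithms are principal, and the duality $\langle\cdot,\cdot\rangle$ is bilinear. The Fourier transform is $\hat u(\sigma)=\int e^{-i\sigma t}u(t)\dd t$, extended to tempered distributions. The constant $C$ may change from line to line.

\subsection{Resolvent families}

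\begin{Def}[cf. {\cite[Chapter 2]{Ba}}]
Let $0<\alpha\le2$. A closed densely defined operator $A$ \emph{generates the $\alpha$-resolvent family} $S$ if $S:[0,\infty)\to\mathcal L(\X)$ is strongly continuous, $\|S(t)\|\le Me^{\omega t}$ for some $M,\omega\ge0$, and, for all large real $\lambda$, we have $\lambda^\alpha\in\rho(A)$ and
\begin{equation}\label{2.1}
\lambda^{\alpha-1}R(\lambda^\alpha,A)x=\int_0^\infty e^{-\lambda t}S(t)x\dd t,\qquad x\in\X.
\end{equation}
The family is \emph{bounded} if one can take $\omega=0$.
\end{Def}

\begin{lem}\label{known}
The following facts are known.
\begin{itemize}
\item[(a)] \textup{(\cite[Theorem 1.3]{Pr}, \cite[Theorem 2.8]{Ba})} A closed densely defined operator $A$ generates an $\alpha$-resolvent family bounded by $Me^{\omega t}$ if and only if $(\omega^\alpha,\infty)\subset\rho(A)$ and
\[
\Big\|\frac{\mathrm d^n}{\mathrm d\lambda^n}\big(\lambda^{\alpha-1}R(\lambda^\alpha,A)\big)\Big\|\le\frac{Mn!}{(\lambda-\omega)^{n+1}},\qquad \lambda>\omega,\ n\ge0.
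\]
\item[(b)] \textup{(\cite[Proposition B.5]{ABHN})} If a holomorphic $\mathcal L(\X)$-valued function on a connected open set $O$ equals $R(\cdot,A)$ on a set with a limit point in $O$, then $O\subset\rho(A)$ and equality holds on $O$.
\item[(c)] \textup{(\cite[Theorem 2.6.1]{ABHN})} Let $0<\varepsilon\le\pi/2$. If $N$ is holomorphic and $(\lambda-\omega)N(\lambda)$ is bounded on $\omega+\Sigma_{\pi/2+\varepsilon}$, then $N$ is the Laplace transform of a function $\mathcal N$ which is holomorphic on $\Sigma_\varepsilon$ and satisfies $\|\mathcal N(t)\|\le Ce^{\omega t}$ for $t>0$.
\end{itemize}
\end{lem}

By (b), the identity \eqref{2.1} holds whenever $\re\lambda>\omega$. By (a), $A$ is a generator as soon as \eqref{2.1} holds with an exponentially bounded function which is strongly continuous on $(0,\infty)$.

\subsection{Fractional powers}

A closed densely defined operator $L$ is \emph{sectorial} if, for some $\psi<\pi$, the operator $\zeta R(\zeta,L)$ exists and is uniformly bounded for $\zeta\ne0$, $|\arg\zeta|\ge\psi$. The infimum of these $\psi$ is denoted by $\ang L$. If $\kappa>0$ and $\kappa\ang L<\pi$, then $L^\kappa$ is sectorial, $\ang L^\kappa\le\kappa\ang L$, and $(L^\kappa)^{\kappa'}=L^{\kappa\kappa'}$ for $\kappa'>0$ (see \cite[Section 3.1]{Ha1}).

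Let $0\le\varphi<\pi$. We say that a sectorial operator $L$ \emph{has angle $\varphi$ at infinity} if for each $\psi\in(\varphi,\pi)$ there is $r\ge0$ such that $\zeta R(\zeta,L)$ exists and is uniformly bounded for $\zeta\neq0$, $|\zeta|\ge r$, $|\arg\zeta|\ge\psi$. When $\ang L\le\varphi$ we always take $r=0$.

Fix such $\psi$ and $r$, choose $\psi'\in[\psi,\pi)$ with $\psi'>\ang L$, and put
\begin{equation}\label{2.2}
\Omega=\Sigma_\psi\cup\{\zeta\in\Sigma_{\psi'}:|\zeta|<r\}.
\end{equation}
Then $\zeta R(\zeta,L)$ is bounded outside $\Omega\cup\{0\}$. Let $f$ be holomorphic near $\overline\Omega\setminus\{0\}$. Suppose that on this set, for some $s,K>0$, $\delta\in(0,1]$ and $f_0\in\mathbb C$ with $|f_0|\le K$,
\begin{equation}\label{2.3}
|f(\zeta)-f_0|\le K|\zeta/s|^{\delta}\ \text{ if }|\zeta|\le s,\qquad |f(\zeta)|\le K|\zeta/s|^{-\delta}\ \text{ if }|\zeta|\ge s.
\end{equation}
We define
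\begin{equation}\label{2.4}
f(L)=f_0\,s(s+L)^{-1}+\frac1{2\pi i}\int_{\partial\Omega}\Big(f(\zeta)-\frac{f_0\,s}{s+\zeta}\Big)R(\zeta,L)\dd\zeta .
\end{equation}
By Cauchy's theorem, this agrees with the usual sectorial calculus when $f$ has the above properties on a sector larger than $\Sigma_{\psi'}$. It follows that $f(L)$ does not depend on $s$ and is linear in $f$. The integrand is at most $CK\min\{|\zeta/s|^\delta,|\zeta/s|^{-\delta}\}/|\zeta|$, and hence
\begin{equation}\label{2.5}
\|f(L)\|\le CK,\qquad\text{where $C$ depends only on $L$, $\Omega$ and $\delta$.}
\end{equation}

\begin{lem}\label{power}
Let $L$ have angle $\varphi$ at infinity and let $\kappa>0$.
\begin{itemize}
\item[(i)] If $\kappa\psi'<\pi$ and $\mu\notin\{\zeta^\kappa:\zeta\in\overline\Omega\}$, then $\mu\in\rho(L^\kappa)$ and $R(\mu,L^\kappa)=f_\mu(L)$, where $f_\mu(\zeta)=(\mu-\zeta^\kappa)^{-1}$.
\item[(ii)] If $\kappa\max\{\varphi,\ang L\}<\pi$, then $L^\kappa$ has angle $\kappa\varphi$ at infinity.
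\end{itemize}
\end{lem}

\begin{proof}
The admissible values of $\mu$ form a connected open set, on which $f_\mu(L)$ is holomorphic. For $\mu<0$ the usual calculus gives $f_\mu(L)=R(\mu,L^\kappa)$, so (i) follows from Lemma \ref{known}(b).

For (ii), take $\psi$ close to $\varphi$, and $\psi'$ with $\kappa\psi'<\pi$. Let $\eta>0$. If $|\mu|>2r^\kappa$ and $|\arg\mu|\ge\kappa\psi+\eta$, then $|\mu-\zeta^\kappa|\ge c(|\mu|+|\zeta|^\kappa)$ on $\overline\Omega$, with $c=c(\eta)>0$. Thus $\mu f_\mu$ satisfies \eqref{2.3} with $s=|\mu|^{1/\kappa}$, $\delta=\min\{\kappa,1\}$ and $K$ independent of $\mu$. Now apply \eqref{2.5}.
\end{proof}

\subsection{UMD spaces and a generation criterion}

A Banach space $\X$ is a \emph{UMD space} if and only if the Riesz projection, that is, the Fourier multiplier $\mathbf 1_{(0,\infty)}$, is bounded on $\Lp^2(\R;\X)$. Such a space is superreflexive and its dual is a UMD space. Hilbert spaces and $\Lp^p$-spaces with $1<p<\infty$ are examples (see \cite[Chapters 4 and 5]{HNVW}).

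The next lemma pairs square integral bounds for a resolvent and for its adjoint. For semigroups this idea is due to van Casteren \cite{vC}, Gomilko \cite{Go}, and Shi and Feng \cite{SF}. Here the identity \eqref{2.6} takes the place of the semigroup law.

\begin{lem}\label{crit}
Let $G$ be closed and densely defined, $0<\beta<2$ and $\omega_1\ge0$. Suppose that $\Phi(\lambda)=\lambda^{\beta-1}R(\lambda^\beta,G)$ exists for $\re\lambda>\omega_1$, and that there is $C$ such that, for every $\omega>\omega_1$:
\begin{itemize}
\item[(i)] $\Phi$ is bounded on $\{\re\lambda\ge\omega\}$, and $\|\Phi(\omega)\|\le C/\omega$;
\item[(ii)] for all unit vectors $x\in\X$ and $x^*\in\X^*$, the functions $\Phi(\omega+i\,\cdot)x$ and $\Phi(\omega+i\,\cdot)^*x^*$ are Fourier transforms of elements of $\Lp^2(\R;\X)$ and $\Lp^2(\R;\X^*)$ of norm at most $C\omega^{-1/2}$.
\end{itemize}
Then $G$ generates a $\beta$-resolvent family bounded by a multiple of $e^{\omega_1t}$.
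\end{lem}

\begin{proof}
Differentiation gives
\begin{equation}\label{2.6}
\Phi'(\lambda)=\big((\beta-1)\lambda^{-1}-\beta\Phi(\lambda)\big)\Phi(\lambda).
\end{equation}
Fix unit vectors $x,x^*$ and $\omega>\omega_1$. The function $q(\lambda)=\langle\Phi'(\lambda)x,x^*\rangle$ is bounded on $\{\re\lambda\ge\omega\}$. Since $(\omega+i\sigma)^{-1}$ is the Fourier transform of $e^{-\omega t}\mathbf 1_{t>0}$, (ii) and \eqref{2.6} give
\[
q(\omega+i\sigma)=\langle\hat u(\sigma),\hat v(\sigma)\rangle,\qquad \|u\|_{\Lp^2(\R;\X)}+\|v\|_{\Lp^2(\R;\X^*)}\le C\omega^{-1/2}.
\]
Take $\eta\in \mathrm C_c^\infty(\R)$ with $\eta(0)=1$, and define $u_j,v_j$ by $\hat u_j=\eta(\cdot/j)\hat u$ and $\hat v_j=\eta(\cdot/j)\hat v$. These are Schwartz functions, and by Young's inequality they obey the same $\Lp^2$ bound, uniformly in $j$. Hence, for all $t$,
\[
\Big|\frac1{2\pi}\int_\R e^{i\sigma t}\eta(\sigma/j)^2q(\omega+i\sigma)\dd\sigma\Big|=\Big|\int_\R\langle u_j(s),v_j(t-s)\rangle\dd s\Big|\le\frac C\omega .
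\]
Let $\mu>\omega$ and $n\ge1$. We integrate against $t^ne^{-(\mu-\omega)t}$ over $t>0$ and let $j\to\infty$. By dominated convergence and Cauchy's formula,
\[
|q^{(n)}(\mu)|=\Big|\frac{n!}{2\pi}\int_\R\frac{q(\omega+i\sigma)}{(\mu-\omega-i\sigma)^{n+1}}\dd\sigma\Big|\le\frac{Cn!}{\omega(\mu-\omega)^{n+1}} .
\]
Given $\mu>\omega_1$, choose $\omega=\omega_1+(\mu-\omega_1)/(n+2)$. This yields
\[
\|\Phi^{(n+1)}(\mu)\|\le 2eC\,(n+1)!\,(\mu-\omega_1)^{-n-2},\qquad n\ge1.
\]
The corresponding bounds for $\Phi(\mu)$ and $\Phi'(\mu)$ follow from (i) and \eqref{2.6}. Lemma \ref{known}(a) completes the proof.
\end{proof}

\section{Reduction of the fractional order linear problem}\label{sec3}

Throughout this section we impose the following.

\begin{Ass}\label{ass}
The operator $L=-A$ is sectorial, and $0<\beta<\alpha\le2$.
\end{Ass}

We put $\kappa=\beta/\alpha$ and $\varphi=\pi-\alpha\pi/2$, so that $A_\pm=e^{\pm i\pi\kappa}L^\kappa$. Wherever the resolvents exist, we write
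\[
F(\lambda)=\lambda^{\alpha-1}R(\lambda^\alpha,A),\qquad F_\pm(\lambda)=\lambda^{\beta-1}R(\lambda^\beta,A_\pm),\qquad F_\nu(\lambda)=\lambda^{-\nu}L^{\nu/\alpha}F(\lambda),
\]
where $0\le\nu<\alpha$ and $F_0=F$.

\begin{lem}\label{angle}
Suppose that $A$ generates an $\alpha$-resolvent family, or that both $A_\pm$ generate $\beta$-resolvent families. Then $L$ has angle $\varphi$ at infinity. If the families in question are bounded, then $\ang L\le\varphi$.
\end{lem}

\begin{proof}
Let $\eta>0$ and $|\arg\lambda|\le\pi/2-\eta$. In the first case \eqref{2.1} bounds $\lambda^\alpha R(\lambda^\alpha,A)$ for large $|\lambda|$, and for all $\lambda\neq0$ if the family is bounded. Putting $\zeta=-\lambda^\alpha$ gives the claim.

In the second case the same argument bounds $\mu R(\mu,L^\kappa)$ for $\mu=e^{\pm i\pi\kappa}\lambda^\beta$. This covers the directions $\kappa\varphi+\beta\eta\le|\arg\mu|\le\kappa\pi$. The directions $|\arg\mu|\ge\kappa\pi$ are covered because $\ang L^\kappa<\kappa\pi$. Hence $L^\kappa$ has angle $\kappa\varphi$ at infinity, and $\ang L^\kappa\le\kappa\varphi$ in the bounded case. Since $L=(L^\kappa)^{1/\kappa}$, the claim follows from Lemma \ref{power}(ii) and the inequality $\ang L\le\kappa^{-1}\ang L^\kappa$.
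\end{proof}

The next lemma is the key step. It says that $\beta F_+$ has the same singular behaviour as $\alpha F$ along the upper half of the imaginary axis, and is regular along the lower half.

\begin{lem}\label{comp}
Let $L$ have angle $\varphi$ at infinity. There are $\varepsilon\in(0,\pi/8)$ and $r_0\ge0$, with $r_0=0$ if $\ang L\le\varphi$, such that the following holds on the sets
\[
W_\pm=\{\lambda:\ |\lambda|>r_0,\ -\varepsilon<\pm\arg\lambda<\pi/2+\varepsilon\}.
\]
\begin{itemize}
\item[(i)] $F_\mp$ exists on $W_\pm$, and $\lambda F_\mp(\lambda)$ is bounded there.
\item[(ii)] For $0\le\nu<\alpha$, the function $D_{\nu,\pm}=\beta F_\pm-\alpha e^{\pm i\pi\nu/\alpha}F_\nu$ extends holomorphically from $(r_0,\infty)$ to $W_\pm$, and $\lambda D_{\nu,\pm}(\lambda)$ is bounded there.
\end{itemize}
\end{lem}

\begin{proof}
We treat $F_+$ and $D_{\nu,+}$. The other two statements follow on replacing $i\pi$ by $-i\pi$. Choose $\varepsilon\in(0,\pi/8)$ with $\varepsilon<\pi/\beta-\pi/\alpha$. Let $\Omega$ be given by \eqref{2.2} with $\psi=\varphi+\alpha\varepsilon$, and put $r_0=2r^{1/\alpha}$. For $\zeta\in\overline\Omega\setminus\{0\}$ and $\lambda\in W_+\cup W_-$, set
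\[
w=\frac{i\pi+\log\zeta}{\alpha}-\log\lambda,\qquad\text{so that}\quad e^{\alpha w}=-\frac{\zeta}{\lambda^\alpha},\quad e^{\beta w}=\frac{e^{i\pi\kappa}\zeta^\kappa}{\lambda^\beta}.
\]
With $s=|\lambda|^\alpha$ we have $e^{\re w}=|\zeta/s|^{1/\alpha}$. Either $|\zeta|\le r$, and then $\re w\le-\log2$, or $|\arg\zeta|\le\psi$, and then
\begin{equation}\label{3.1}
\frac\pi2-\varepsilon-\arg\lambda\le\im w\le\frac{2\pi}\alpha-\frac\pi2+\varepsilon-\arg\lambda .
\end{equation}

(i) For $\lambda\in W_-$, \eqref{3.1} gives $\im w\in[\pi/2-2\varepsilon,\,2\pi/\alpha+2\varepsilon]\subset(0,2\pi/\beta)$. On the union of this closed strip and the half-plane $\re w\le-\log2$, the function $(1-e^{\beta w})^{-1}$ has no pole. It tends exponentially to $1$ as $\re w\to-\infty$ and to $0$ as $\re w\to+\infty$. As a function of $\zeta$ it therefore satisfies \eqref{2.3}, with $K$ and $\delta$ independent of $\lambda$. By Lemma \ref{power}(i), with $\mu=e^{-i\pi\kappa}\lambda^\beta$, the corresponding operator is $\lambda F_+(\lambda)$. Now apply \eqref{2.5}.

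(ii) For $\lambda\in W_+$, \eqref{3.1} gives $\im w\in[-2\varepsilon,\,2\pi/\alpha-\pi/2+2\varepsilon]\subset(-2\pi/\alpha,2\pi/\alpha)$. Consider
\[
h(w)=\frac{\beta}{1-e^{\beta w}}-\frac{\alpha e^{\nu w}}{1-e^{\alpha w}} .
\]
In this strip, and in the half-plane $\re w\le-\log2$, the only pole of either fraction is $w=0$. Both residues there equal $-1$, so $h$ has no pole. Moreover, $h$ tends exponentially to a constant as $\re w\to-\infty$, and to $0$ as $\re w\to+\infty$ because $\nu<\alpha$. Hence $h_\lambda(\zeta):=h(w)$ satisfies \eqref{2.3} uniformly in $\lambda\in W_+$. By \eqref{2.4} and \eqref{2.5}, $h_\lambda(L)$ is bounded and holomorphic on $W_+$.

For real $\lambda>r_0$, \eqref{3.1} keeps $\im w$ in a compact subset of $(0,2\pi/\alpha)$. Each fraction can then be inserted in \eqref{2.4} separately, and we obtain $h_\lambda(L)=\lambda D_{\nu,+}(\lambda)$.
\end{proof}

In the situation of Lemma \ref{comp}, define for $\lambda>r_0$
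\begin{equation}\label{3.2}
N_\nu=\beta\big(e^{-i\pi\nu/\alpha}F_++e^{i\pi\nu/\alpha}F_-\big)-\alpha F_\nu .
\end{equation}
For either choice of sign, $N_\nu=e^{\mp i\pi\nu/\alpha}D_{\nu,\pm}+\beta e^{\pm i\pi\nu/\alpha}F_\mp$. Since $W_+\cap W_-$ is connected, $N_\nu$ extends holomorphically to $W_+\cup W_-$, with $\lambda N_\nu(\lambda)$ bounded. This set contains $2r_0+\Sigma_{\pi/2+\varepsilon}$, on which $|\lambda-2r_0|\le3|\lambda|$. By Lemma \ref{known}(c), $N_\nu$ is the Laplace transform of a function $\mathcal N_\nu$ which is holomorphic on $\Sigma_\varepsilon$ and satisfies
\begin{equation}\label{3.3}
\|\mathcal N_\nu(t)\|\le Ce^{2r_0t},\qquad t>0.
\end{equation}

\begin{Def}
Let $0<\nu<\alpha$. An $\alpha$-resolvent family $S$ generated by $A$ satisfies \emph{condition $(\mathrm F_\nu)$} if $(g_\nu*S)(t)\X\subset\D(L^{\nu/\alpha})$ for all $t\ge0$, and $S_\nu(t)=L^{\nu/\alpha}(g_\nu*S)(t)$ is strongly continuous and exponentially bounded on $[0,\infty)$. We also put $S_0=S$.
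\end{Def}

For $\alpha=2$ and $\nu=1$ this is the classical condition (F) on the sine family.

\begin{theorem}\label{thmF}
Let Assumption \ref{ass} hold in an arbitrary Banach space, and let $0<\nu<\alpha$. The following are equivalent.
\begin{itemize}
\item[(i)] $A$ generates an $\alpha$-resolvent family $S$ satisfying $(\mathrm F_\nu)$.
\item[(ii)] $A_+$ and $A_-$ generate $\beta$-resolvent families $S_+$ and $S_-$.
\end{itemize}
In particular, \textup{(i)} does not depend on $\nu$, and \textup{(ii)} does not depend on $\beta$. If they hold, then
\begin{equation}\label{3.4}
\alpha S_\nu(t)=\beta\big(e^{-i\pi\nu/\alpha}S_+(t)+e^{i\pi\nu/\alpha}S_-(t)\big)-\mathcal N_\nu(t),\qquad t>0,\ 0\le\nu<\alpha .
\end{equation}
If $S_+$ and $S_-$ are bounded, then so are $S$ and each $S_\nu$.
\end{theorem}

\begin{proof}
By Lemma \ref{angle}, Lemma \ref{comp} applies under either hypothesis.

Assume (i). The identities \eqref{3.2} for the indices $0$ and $\nu$ form a linear system for $\beta F_+$ and $\beta F_-$ with determinant $2i\sin(\pi\nu/\alpha)\ne0$. Thus $F_\pm$ are Laplace transforms of linear combinations of $S$, $S_\nu$, $\mathcal N_0$ and $\mathcal N_\nu$. Lemma \ref{known}(a) gives (ii).

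Assume (ii), and denote the right hand side of \eqref{3.4} by $\alpha Z_\nu(t)$. By \eqref{3.2}, the Laplace transform of $Z_\nu$ is $F_\nu$. Taking $\nu=0$ and using Lemma \ref{known}(a), we see that $A$ generates a family $S$, equal to $Z_0$ for $t>0$. For $\nu>0$, uniqueness of Laplace transforms gives
\[
g_\nu*S=(1+L^{\nu/\alpha})^{-1}(g_\nu*S+Z_\nu).
\]
So $S_\nu(t)$ exists and equals $Z_\nu(t)$ for $t>0$. For $x$ in the dense set $\D(L^{\nu/\alpha})$ we have $S_\nu(t)x=(g_\nu*S)(t)L^{\nu/\alpha}x\to0$ as $t\downarrow0$. Hence $S_\nu$ is strongly continuous at $0$ as well.

Finally, if $S_\pm$ are bounded then $r_0=0$, and the last claim follows from \eqref{3.3} and \eqref{3.4}.
\end{proof}

We now show that condition (F) is automatic in UMD spaces.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold in a UMD space $\X$. Then $A$ generates an $\alpha$-resolvent family $S$ if and only if both operators $A_\pm=e^{\pm i\pi\beta/\alpha}(-A)^{\beta/\alpha}$ generate $\beta$-resolvent families $S_\pm$. In that case $(\mathrm F_\nu)$ holds for every $\nu\in(0,\alpha)$, and \eqref{3.4} is valid. The family $S$ is bounded if and only if $S_+$ and $S_-$ are bounded.
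\end{theorem}

\begin{proof}
Suppose that $A$ generates $S$ with $\|S(t)\|\le Me^{\omega_0t}$. Put $\omega_1=2\max\{\omega_0,r_0\}$, which we may take to be $0$ when $S$ is bounded. In view of Theorem \ref{thmF} and by symmetry, it suffices to verify the hypotheses of Lemma \ref{crit} for $G=A_+$.

\smallskip\noindent\textbf{Step (1):} \emph{Existence of $F_+$ in a half-plane.}
The half-plane $\Pi=\{\re\lambda>\omega_1\}$ lies in $W_+\cup W_-$. Consider the function equal to $F_+$ on $\Pi\cap W_-$ and to $\beta^{-1}(\alpha F+D_{0,+})$ on $\Pi\cap W_+$. The two expressions agree on the real axis, and so on their convex common domain. By Lemma \ref{known}(b), applied in the variable $\lambda^\beta$, $F_+$ exists on all of $\Pi$ and
\begin{equation}\label{3.5}
\beta F_+=\alpha F+D_{0,+}\quad\text{on }\Pi\cap W_+ .
\end{equation}
Hypothesis (i) of Lemma \ref{crit} follows from \eqref{2.1}, \eqref{3.5} and Lemma \ref{comp}.

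\smallskip\noindent\textbf{Step (2):} \emph{Splitting on vertical lines.}
Let $\chi$ be smooth and nondecreasing on $\R$, with $\chi(\tau)=0$ for $\tau\le-\tan(\varepsilon/2)$ and $\chi(\tau)=1$ for $\tau\ge\tan(\varepsilon/2)$. For $\omega>\omega_1$ and $\lambda=\omega+i\sigma$, \eqref{3.5} gives
\begin{equation}\label{3.6}
\beta F_+(\lambda)=\alpha\chi(\sigma/\omega)F(\lambda)+K_\omega(\sigma),
\end{equation}
where
\[
K_\omega(\sigma)=\chi(\sigma/\omega)D_{0,+}(\lambda)+\beta\big(1-\chi(\sigma/\omega)\big)F_+(\lambda).
\]
We have $|\lambda|>2r_0$. On the support of the first summand, $W_+$ therefore contains the disc about $\lambda$ of radius $c|\lambda|$, where $c=c(\varepsilon)>0$. The same is true of $W_-$ on the support of the second summand. Lemma \ref{comp} and Cauchy's estimate give
\[
\|K_\omega(\sigma)\|+(\omega+|\sigma|)\|K_\omega'(\sigma)\|\le C(\omega+|\sigma|)^{-1},
\]
with $C$ independent of $\omega$.

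Split $K_\omega$ by a smooth dyadic partition of unity into pieces supported where $\omega+|\sigma|$ is comparable to $d_j=2^j\omega$, $j\ge0$. The $j$-th piece is $O(d_j^{-1})$, its derivative is $O(d_j^{-2})$, and its support has measure $O(d_j)$. Its inverse Fourier transform is thus at most $C\min\{1,(d_j|t|)^{-1}\}$, and has $\Lp^2$-norm at most $Cd_j^{-1/2}$. Summing over $j$, we find that $K_\omega$ is the Fourier transform of an element of $\Lp^2(\R;\mathcal L(\X))$ of norm at most $C\omega^{-1/2}$.

\smallskip\noindent\textbf{Step (3):} \emph{The square integral bounds.}
For $\|x\|=1$, the function $F(\omega+i\,\cdot)x$ is the Fourier transform of $e^{-\omega t}S(t)x\,\mathbf 1_{t>0}$. The $\Lp^2$-norm of the latter is at most $M\omega^{-1/2}$, because $\omega>2\omega_0$. Also
\[
\chi(\sigma/\omega)=\int_\R\chi'(\tau)\mathbf 1_{(\omega\tau,\infty)}(\sigma)\dd\tau
\]
is an average of translates of $\mathbf 1_{(0,\infty)}$. Its multiplier norm on $\Lp^2(\R;\X)$ is therefore at most the norm of the Riesz projection. Together with \eqref{3.6} and Step (2), this gives the first half of hypothesis (ii).

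Since $\X$ is reflexive, $S(\cdot)^*x^*$ is weakly continuous, and hence strongly measurable. Since $\X^*$ is a UMD space, the same argument applies to the adjoint of \eqref{3.6} and gives the second half. By Lemma \ref{crit}, $A_+$ generates a $\beta$-resolvent family bounded by $Ce^{\omega_1t}$.
\end{proof}

\begin{rem}
For $\beta=\alpha/2$ we have $A_\pm=\pm i(-A)^{1/2}$ and $F_++F_-=2F$. Thus $\mathcal N_0=0$, and \eqref{3.4} becomes $S=\frac12(S_++S_-)$. This is the fractional d'Alembert formula of \cite{LLPM}. Theorem \ref{main} shows that in a UMD space it represents every $\alpha$-resolvent family for which $-A$ is sectorial.
\end{rem}

\section{Stability and approximate controllability for $1<\alpha<2$}\label{sec4}

In this section $1<\alpha<2$ and $\beta=1$. When $L=-A$ is sectorial we put
\[
\Lambda=L^{1/\alpha},\qquad \theta=\pi-\pi/\alpha\in(0,\pi/2),\qquad \V=\D(L^{1-1/\alpha}),
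\]
and give $\V$ the graph norm. Then $A_\pm=-e^{\mp i\theta}\Lambda$. The Duhamel kernel of a family $S$ is $P=g_{\alpha-1}*S$, and its Laplace transform is $R(\lambda^\alpha,A)$. If $A$ generates a cosine family, $S(t)$ and $P(t)$ are the operators $\mathcal C_\gamma(t)$ and $t^{\gamma-1}\mathcal S_\gamma(t)$ of \cite{AMD}, where $\gamma=\alpha/2$.

\subsection{Semigroups, smoothing and perturbation}

\begin{theorem}\label{semi}
Let $\X$ be a UMD space and let $-A$ be sectorial.
\begin{itemize}
\item[(i)] $A$ generates an $\alpha$-resolvent family if and only if $e^{\pm i\pi/\alpha}\Lambda$ generate $C_0$-semigroups $U_\pm$.
\item[(ii)] $A$ generates a bounded $\alpha$-resolvent family if and only if $-\Lambda$ generates a $C_0$-semigroup with a bounded holomorphic extension to the whole sector $\Sigma_\theta$.
\item[(iii)] Let $A$ generate an $\alpha$-resolvent family. Then $P$ is strongly continuous and exponentially bounded with values in $\mathcal L(\X;\V)$. Moreover, $A+Q$ generates an $\alpha$-resolvent family for every $Q\in\mathcal L(\V;\X)$.
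\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{main} with $\beta=1$.

(ii) If $S$ is bounded, then $\ang\Lambda\le\varphi/\alpha=\pi/2-\theta$, so $e^{-z\Lambda}$ is holomorphic on $\Sigma_\theta$. Write $z\in\Sigma_\theta$ as $te^{-i\theta}+se^{i\theta}$ with $t,s>0$. The semigroups $U_\pm$ commute and leave $\D(\Lambda)$ invariant. Hence $\tau\mapsto U_+(\tau t)U_-(\tau s)$ is the semigroup generated by $-z\Lambda$, and
\begin{equation}\label{4.1}
e^{-z\Lambda}=U_+(t)U_-(s).
\end{equation}
The right hand side is bounded by Theorem \ref{main}.

Conversely, a bound $M$ on $\Sigma_\theta$ gives $\|(\lambda+e^{i\vartheta}\Lambda)^{-n}\|\le M\lambda^{-n}$ for $\lambda>0$ and $|\vartheta|<\theta$. Since $\ang\Lambda<\pi/\alpha$, we may let $\vartheta\to\pm\theta$. By the Hille--Yosida theorem, $A_\pm$ generate bounded semigroups, and Theorem \ref{main} applies.

(iii) The first claim is condition $(\mathrm F_{\alpha-1})$. It follows that $QP$ is strongly continuous and exponentially bounded, and so is $\sum_{n\ge0}S*(QP)^{*n}$. For large $\lambda$, the Laplace transform of this series is
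\[
\lambda^{\alpha-1}R(\lambda^\alpha,A)\sum_{n\ge0}\big(QR(\lambda^\alpha,A)\big)^n=\lambda^{\alpha-1}R(\lambda^\alpha,A+Q).\qedhere
\]
\end{proof}

\begin{rem}
For bounded $Q$ the last argument works for every generator $A$ in any Banach space (cf. \cite{Ba}). By \eqref{2.1}, $c-A$ is sectorial for large $c$. Thus sectoriality can always be arranged by a shift.
\end{rem}

\subsection{Stability}

The remainder $\mathcal N_0$ can be made explicit. The scalar form of the following decomposition is classical, see \cite{GM}. Put
\[
a(r)=-\frac{\alpha\sin\alpha\pi}{\pi}\,\frac{r^{\alpha-1}}{r^{2\alpha}+2r^\alpha\cos\alpha\pi+1},\qquad b=2\cos\theta>0 .
\]

\begin{lem}\label{rep}
Let $A$ generate an $\alpha$-resolvent family $S$ in an arbitrary Banach space. Suppose that $L=-A$ is sectorial and invertible, with $\ang L\le\varphi$. Define
\[
\mathcal N(t)=\int_0^\infty a(r)e^{-rt\Lambda}\dd r,\qquad H(t)=\alpha S(t)+\mathcal N(t).
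\]
Then the Laplace transform of $H$ is $R(\lambda,A_+)+R(\lambda,A_-)$, and
\begin{gather}
\mathcal N(t)=\frac{\alpha t^{-\alpha}}{\Gamma(1-\alpha)}A^{-1}+O(t^{-2\alpha})\quad\text{in norm as }t\to\infty,\label{4.2}\\
H(t)H(s)=H(t+s)+e^{-bs\Lambda}H(t-s),\qquad t\ge s\ge0.\label{4.3}
\end{gather}
\end{lem}

\begin{proof}
The operator $\Lambda$ is invertible and $\ang\Lambda<\pi/2$. So $e^{-t\Lambda}$ decays exponentially, and $\mathcal N$ is bounded and strongly continuous. For $\lambda>0$ and $\re\xi>0$ we have
\begin{equation}\label{4.4}
\frac1{\lambda-e^{i\pi/\alpha}\xi}+\frac1{\lambda-e^{-i\pi/\alpha}\xi}-\frac{\alpha\lambda^{\alpha-1}}{\lambda^\alpha+\xi^\alpha}=\int_0^\infty\frac{a(r)}{\lambda+r\xi}\dd r .
\end{equation}
Indeed, for $\xi=1$ the left hand side is holomorphic in $\lambda\in\mathbb C\setminus(-\infty,0]$, bounded near $0$, and $O(1/|\lambda|)$ at infinity. Cauchy's formula around the cut gives \eqref{4.4} in this case. Homogeneity and analytic continuation give the general case.

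Put $\xi=\zeta^{1/\alpha}$ and integrate against $R(\zeta,L)$ along a sectorial contour which avoids $0$. Fubini's theorem applies because $a(r)/r$ is integrable. This proves the first claim.

Next, $a(r)=-\alpha\pi^{-1}\sin(\alpha\pi)r^{\alpha-1}+O(r^{2\alpha-1})$ uniformly in $r>0$, and
\[
\int_0^\infty r^{\alpha-1}e^{-rt\Lambda}\dd r=\Gamma(\alpha)t^{-\alpha}L^{-1}.
\]
The reflection formula for $\Gamma$ gives \eqref{4.2}.

To prove \eqref{4.3}, write $R_\pm(\lambda)=R(\lambda,A_\pm)$ and take Laplace transforms in $t$ and $s$, with large variables $\lambda$ and $\mu$. By the resolvent identity, $H(t+s)$ has the transform $R_+(\lambda)R_+(\mu)+R_-(\lambda)R_-(\mu)$. Since $A_++A_-=-b\Lambda$, the function $e^{-b\min\{t,s\}\Lambda}H(|t-s|)$ has the transform
\[
(\lambda+\mu+b\Lambda)^{-1}\sum_\pm\big(R_\pm(\lambda)+R_\mp(\mu)\big)=R_+(\lambda)R_-(\mu)+R_-(\lambda)R_+(\mu).
\]
The sum of these two transforms is the transform of $H(t)H(s)$.
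\end{proof}

The next result corresponds to the Datko--Pazy theorem \cite[Section 4.4]{Pa}. For bounded analytic families with $0\in\rho(A)$, the rate $t^{-\alpha}$ is known \cite{LL}. Here neither boundedness nor analyticity is assumed.

\begin{theorem}\label{stab}
Let $A$ generate an $\alpha$-resolvent family $S$ in an arbitrary Banach space $\X$, where $1<\alpha<2$. The following are equivalent.
\begin{itemize}
\item[(i)] $\|S(t)\|\to0$ as $t\to\infty$.
\item[(ii)] For some $p\in[1,\infty)$, we have $S(\cdot)x\in\Lp^p(0,\infty;\X)$ for all $x\in\X$.
\item[(iii)] $0\in\rho(A)$ and $\big\|S(t)+\frac{t^{-\alpha}}{\Gamma(1-\alpha)}A^{-1}\big\|=O(t^{-2\alpha})$ as $t\to\infty$.
\end{itemize}
If $\X$ is a UMD space, they are also equivalent to:
\begin{itemize}
\item[(iv)] $-A$ is sectorial and $e^{\pm i\pi/\alpha}\Lambda$ generate exponentially stable $C_0$-semigroups.
\end{itemize}
\end{theorem}

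\begin{proof}
Clearly (iii) implies (i) and (ii). Assume (i) or (ii). In the second case the closed graph theorem gives $\|S(\cdot)x\|_{\Lp^p}\le C\|x\|$.

\smallskip\noindent\textbf{Step (1):} \emph{Lemma \ref{rep} applies.}
In both cases \eqref{2.1} extends to $\re\lambda>0$ by Lemma \ref{known}(b), and $\|\lambda^\alpha R(\lambda^\alpha,A)\|\to0$ as $\lambda\downarrow0$. A Neumann series gives $0\in\rho(A)$. Let $\psi>\varphi$. Then $\zeta R(\zeta,L)$ is continuous on $\{|\arg\zeta|\ge\psi\}\cup\{0\}$, and it is bounded there at infinity because $S$ is exponentially bounded. Hence $L$ is sectorial and $\ang L\le\varphi$.

\smallskip\noindent\textbf{Step (2):} \emph{$\|H(t)\|\to0$.}
Under (i) this follows from \eqref{4.2}. Under (ii), \eqref{4.2} gives $\|H(\cdot)x\|_{\Lp^p}\le C\|x\|$. By \eqref{4.3},
\[
H(t)x=H(t-s)H(s)x-e^{-bs\Lambda}H(t-2s)x,\qquad 0\le s\le t/2 .
\]
Put $m(t)=\sup_{s\le t}\|H(s)\|$. Averaging over $s$ and using H\"older's inequality, we obtain $\|H(t)\|\le Ct^{-1/p}(m(t)+1)$. Since $Ct^{-1/p}\le1/2$ for large $t$, the function $m$ is bounded. The claim follows.

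\smallskip\noindent\textbf{Step (3):} \emph{$H$ decays exponentially.}
Taking $s=t$ in \eqref{4.3} gives $\|H(2t)\|\le\|H(t)\|^2+Ce^{-2\delta t}$ for some $\delta>0$. Choose $K>0$ with $C+K\le K^2$, and put $\epsilon(t)=\|H(t)\|+Ke^{-\delta t}$. Then $\epsilon(2t)\le\epsilon(t)^2$. By Step (2), $\epsilon\le1/2$ on some interval $[t_1,2t_1]$, so $\epsilon(2^nt)\le2^{-2^n}$ for $t$ in that interval. Thus $H$ decays exponentially, and (iii) follows from \eqref{4.2}.

\smallskip\noindent\textbf{Step (4):} \emph{Condition \textup{(iv)}.}
Let $\X$ be a UMD space and let (i) hold. The semigroups $U_\pm$ exist by Theorem \ref{semi}, and $U_++U_-=H$. By \eqref{4.1}, $U_+(t)U_-(t)=e^{-bt\Lambda}$, and so
\[
U_\pm(t)^2=H(t)U_\pm(t)-e^{-bt\Lambda}.
\]
These operators commute, so the spectral radius $\varrho$ of $U_\pm(t)$ satisfies $\varrho^2\le\|H(t)\|\varrho+\|e^{-bt\Lambda}\|$. For large $t$ this forces $\varrho<1$, which gives (iv).

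Conversely, (iv) makes $\Lambda$, and hence $L$, invertible, and Lemma \ref{angle} gives $\ang L\le\varphi$. By Lemma \ref{rep}, $\alpha S=U_++U_--\mathcal N$ tends to $0$ in norm.
\end{proof}

\subsection{Approximate controllability}

Theorem \ref{semi}(iii) allows nonlinearities which are defined only on $\V$. Let $J=[0,T]$, let $\U$ be a Banach space, and let $B\in\mathcal L(\U;\X)$. For $u\in\Lp^2(J;\U)$ consider
\begin{equation}\label{4.5}
{}^C\mathrm D^\alpha_{0,t}x(t)=Ax(t)+Bu(t)+f(x)(t),\qquad x(0)=x_0\in\V,\quad x'(0)=x_1\in\V .
\end{equation}
A \emph{mild solution} is a function $x\in\mathrm C(J;\V)$ such that
\[
x=Sx_0+(1*S)x_1+P*(Bu+f(x)).
\]
The system is \emph{approximately controllable} on $J$ if the values $x(T)$ are dense in $\X$ as $u$ varies.

\begin{Ass}\label{assf}
The map $f:\mathrm C(J;\V)\to\mathrm C(J;\X)$ has bounded range, and there is $K$ such that $\|f(x)(t)-f(y)(t)\|_\X\le K\sup_{s\le t}\|x(s)-y(s)\|_\V$ for all $x,y$ and $t$.
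\end{Ass}

The fixed point argument below is of the usual kind (cf. \cite{AMD,Ma}). What is new is that it applies in the space $\V$ for a general generator.

\begin{theorem}\label{contr}
Let $A$ generate an $\alpha$-resolvent family in a UMD space, let $-A$ be sectorial, and let Assumption \ref{assf} hold. Then \eqref{4.5} has a unique mild solution for each $u$. If $A$ has compact resolvent, then \eqref{4.5} is approximately controllable on $J$ if and only if the linear system with $f=0$ is.
\end{theorem}

\begin{proof}
The family $S$ commutes with $(1+L^{1-1/\alpha})^{-1}$, so it is strongly continuous on $\V$. By Theorem \ref{semi}(iii), the contraction principle applies in the norm $\sup_te^{-\omega t}\|x(t)\|_\V$ for large $\omega$. It gives a unique solution $x_u$, which depends continuously on $u$.

Write $x_u(T)=\mathcal Wu+d(u)$, where $\mathcal Wu=(P*Bu)(T)$. The map $d$ is continuous and has bounded range in $\V$. If the values $x_u(T)$ are dense, every point of $\X$ lies within a fixed distance of the range of $\mathcal W$. That range is a subspace, so it is dense.

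Conversely, let the range of $\mathcal W$ be dense, and fix $x_T\in\X$ and $\eta>0$. Compactness of the resolvent makes the embedding $\V\subset\X$ compact. Hence the closed convex hull $\mathcal K$ of the points $x_T-d(u)$ is compact. Cover $\mathcal K$ by finitely many open balls of radius $\eta$ with centres $\mathcal Wu_j$, and take a subordinate partition of unity $(\chi_j)$. The continuous map $\Theta(y)=\sum_j\chi_j(y)u_j$ satisfies $\|\mathcal W\Theta(y)-y\|<\eta$ on $\mathcal K$. Schauder's theorem gives $y\in\mathcal K$ with $y=x_T-d(\Theta(y))$. For $u=\Theta(y)$ we obtain $\|x_u(T)-x_T\|=\|\mathcal W\Theta(y)-y\|<\eta$.
\end{proof}

\section{Application}\label{sec5}

We now apply the reduction to a concrete equation and deduce that the UMD hypothesis is needed for every pair of orders.

\begin{Ex}\label{ex}
Let $\Y$ be a complex Banach space and $0<\alpha\le2$. In $\X=\Lp^2(\R;\Y)$ consider
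\begin{equation}\label{5.1}
{}^C\mathrm D^\alpha_{0,t}v(t,y)=\partial_y^\alpha v(t,y),\qquad t>0,\ y\in\R,
\end{equation}
where $\partial_y^\alpha$ is the one-sided fractional derivative with symbol $(i\xi)^\alpha$.
\end{Ex}

\begin{theorem}\label{nec}
Let $0<\beta<\alpha\le2$. The operator $A=\partial_y^\alpha$ generates a bounded $\alpha$-resolvent family in $\Lp^2(\R;\Y)$ for every $\Y$. The operator $A_+$ generates a $\beta$-resolvent family if and only if $\Y$ is a UMD space. Consequently, the equivalence in Theorem \ref{main} holds in $\Lp^2(\R;\Y)$, for all $A$ with $-A$ sectorial, if and only if $\Y$ is a UMD space.
\end{theorem}

\begin{proof}
\textbf{Step (1):} \emph{The resolvent family.}
Let $E_\alpha$ be the Mittag-Leffler function. For $0<\alpha<2$, collapsing the Hankel contour gives the classical formula
\[
\alpha E_\alpha(z^\alpha)=e^z+\int_0^\infty k(r)e^{-rz}\dd r,\qquad k(r)=-\frac{\alpha\sin\alpha\pi}{\pi}\,\frac{r^{\alpha-1}}{r^{2\alpha}-2r^\alpha\cos\alpha\pi+1},
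\]
for $z>0$. Since $k$ is integrable, it extends to $\re z\ge0$. For $\alpha=2$ it holds with $k(r)\dd r$ replaced by the unit mass at $r=1$. Therefore
\[
(S(t)v)(y)=\frac1\alpha\Big(v(y+t)+\int_0^\infty k(r)v(y-rt)\dd r\Big)
\]
is a bounded strongly continuous family in $\X$, with symbol $E_\alpha(t^\alpha(i\xi)^\alpha)$ and $S(0)=I$.

Its Laplace transform $F(\lambda)$ has the symbol $\lambda^{\alpha-1}(\lambda^\alpha-(i\xi)^\alpha)^{-1}$. Thus $\lambda^{1-\alpha}F(\lambda)$ satisfies the resolvent identity in the variable $\lambda^\alpha$. Since $\lambda F(\lambda)\to I$ strongly as $\lambda\to\infty$, it is the resolvent of a closed densely defined operator. This operator is our realization $A$ of $\partial_y^\alpha$, and it generates $S$. The operator $L=-A$ is sectorial and has the symbol
\[
\ell(\xi)=|\xi|^\alpha e^{-i\varphi\sgn\xi},\qquad \varphi=\pi-\alpha\pi/2 .
\]

\smallskip\noindent\textbf{Step (2):} \emph{The reduced symbol.}
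Put $\kappa=\beta/\alpha$ and $m(\xi)=E_\beta(e^{i\pi\kappa}\ell(\xi)^\kappa)$. We use the standard asymptotics \cite[Section 1.2]{Po}. As $\tau\to+\infty$,
\[
\beta E_\beta(\tau^\beta e^{i\beta\pi/2})-e^{i\tau}\to0,\qquad E_\beta(\tau e^{i\vartheta})\to0\quad\text{if }\ \beta\pi/2<\vartheta<2\pi-\beta\pi/2 .
\]
For $\xi>0$, the argument of $e^{i\pi\kappa}\ell(\xi)^\kappa$ is $\beta\pi/2$. For $\xi<0$ it is $2\pi\kappa-\beta\pi/2$. The latter number lies in $(\beta\pi/2,2\pi-\beta\pi/2)$ if $\alpha<2$, and equals $\beta\pi/2$ if $\alpha=2$. In particular, $m$ is bounded.

Let $m_n(\xi)=\beta e^{-in\xi}m(n\xi)$. Then $m_n(\xi)\to1$ for $\xi>0$. For $\xi<0$ we have $m_n(\xi)\to0$ if $\alpha<2$, and $m_n(\xi)-e^{-2in\xi}\to0$ if $\alpha=2$. By dominated convergence and the Riemann--Lebesgue lemma,
\begin{equation}\label{5.2}
m_n\to\mathbf 1_{(0,\infty)}\quad\text{in the weak$^*$ topology of }\Lp^\infty(\R).
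\end{equation}

\smallskip\noindent\textbf{Step (3):} \emph{The UMD property.}
If $\Y$ is a UMD space, so is $\X$, and Theorem \ref{main} applies. Conversely, suppose that $A_+$ generates a $\beta$-resolvent family $S_+$. By \eqref{2.4} and Lemma \ref{power}(i), for $\lambda>0$ the operator $F_+(\lambda)$ acts on $\Lp^2(\R)\otimes\Y$ as the multiplier $\lambda^{\beta-1}(\lambda^\beta-e^{i\pi\kappa}\ell(\xi)^\kappa)^{-1}$. This is the Laplace transform of $t\mapsto m(t\xi)$. By uniqueness, $S_+(1)$ acts there as the multiplier $m$.

Multiplier norms on $\Lp^2(\R;\Y)$ do not change under dilations or under multiplication by $e^{-in\xi}$. Hence every $m_n$ has multiplier norm $\beta\|S_+(1)\|$. We apply $m_n$ to an element of $\Lp^2(\R)\otimes\Y$, pair with an element of $\Lp^2(\R)\otimes\Y^*$, and pass to the limit by \eqref{5.2}. The first of these spaces is dense in $\X$ and the second is norming. So the Riesz projection is bounded on $\Lp^2(\R;\Y)$, and $\Y$ is a UMD space.
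\end{proof}

\begin{rem}
The space $\Y=(\bigoplus_n\ell^1_n)_{\ell^2}$ is separable and reflexive, but not superreflexive. Then $\Lp^2(\R;\Y)$ is separable and reflexive, and it has an equivalent norm with strictly convex dual. Thus both the reduction and condition (F) can fail in the class of spaces used in \cite{AMD}.
\end{rem}

\begin{rem}
Let $\Y=\mathbb C$ and $1<\alpha<2$. The spectrum of $A$ consists of the closed rays $\arg z=\pm\alpha\pi/2$. So $A$ generates no cosine family, and $S$ is not analytic. For $t>0$ the symbol $t^{\alpha-1}E_{\alpha,\alpha}((it\xi)^\alpha)$ of $P(t)$ has modulus asymptotic to $|\xi|^{1-\alpha}/\alpha$ as $|\xi|\to\infty$ (see \cite[Section 1.2]{Po}). Hence $P(t)\X\not\subset\D(L^\mu)$ for $\mu>1-1/\alpha$. The smoothing in Theorem \ref{semi}(iii) is therefore optimal, even in Hilbert spaces.
\end{rem}

\section{Conclusions}

For exponentially bounded families with $-A$ sectorial, Fattorini's reduction holds in UMD spaces between any two orders $0<\beta<\alpha\le2$. In other Banach spaces it is equivalent to the fractional condition (F), and its validity in $\Lp^2(\R;\Y)$ characterizes the UMD property of $\Y$. For $1<\alpha<2$, the cosine representation used in the control literature is thus replaced, in UMD spaces, by two $C_0$-semigroups and an analytic remainder. Theorem \ref{contr} illustrates the use of this structure for bounded Lipschitz nonlinearities with memory. The non-instantaneous impulses and general state-dependent delays of \cite{AMD} have not been treated here.

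\end{document}
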